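# Combinatorial Pure Exploration without Stochastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of the best set in a class $\mathcal C$ of subsets of $K$ arms. The learner buys increasingly accurate estimates of each arm, and an adversary chooses the errors within known bounds. We define a complexity measure that bounds the expected cost of randomized learners from above and below, for every class and every known schedule of prices. The lower bound concerns the worst instance whose gaps are within a factor of two of the given ones. The bounds agree up to universal constants and a constant rescaling of the gaps once $\log(1/\delta)$ exceeds $\log|\mathcal C|$ by logarithmic factors, where $\delta$ is the error probability. When $t$ pulls give accuracy $1/\sqrt t$, we also show, for every $\delta\le 1/100$, that the Gaussian-width bound known for independent Gaussian noise is attainable against the adversary up to logarithmic factors. In the worst case a factor $\log^2K$ is necessary, and deterministic learners lose a factor of nearly $K$. Our algorithms enumerate $\mathcal C$.

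## 1 Introduction

In combinatorial pure exploration [Chen et al., 2014], a learner samples $K$ arms in order to find the set of largest total value in a class $\mathcal C$, such as the paths or matchings of a graph. Gabillon et al. [2016] measured the difficulty of separating two sets that differ in $d$ arms and by $\Delta$ in value as $d^2/\Delta^2$ pulls per arm. From this they built a complexity $H$ for the whole problem. Their analysis uses randomness only to ensure that every arm lies in its own confidence interval, so it applies to any estimator that comes with an error bound. Huang et al. [2018] took the same approach to nonlinear rewards.

Later work replaced $d^2/\Delta^2$ by $d/\Delta^2$ and refined the union bound over $\mathcal C$ [Chen et al., 2017, Cao and Krishnamurthy, 2019], leading to the Gaussian-width bound of Katz-Samuels et al. [2020]. Chen et al. [2017] traced the earlier loss of a factor $d$ to the use of one confidence interval per arm. The gain comes from the cancellation of centered, independent errors in a sum. Errors need not cancel when the value of an arm is a quantile, the limit of a training run, or the output of a numerical solver. In such cases an interval may be all we have, and every error may point in the same direction.

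This paper studies what can be learned from the intervals alone. Our contributions are as follows.

1. **A complexity for arbitrary prices of accuracy.** We define a measure $\Psi$ and give an algorithm whose cost it controls (Theorem 1). We prove a lower bound over instances with comparable gaps (Theorem 3). For small $\delta$, the two match up to constants and a constant rescaling of the gaps (Corollary 1).
2. **Adversarial errors are nearly as harmless as random signs.** Suppose accuracy $r$ costs $r^{-q}$ with $q\le2$. Up to logarithmic factors, it suffices to pay for accuracies at which errors with independent random signs would leave the optimum unchanged (Theorem 2). For $q=2$ this recovers both $H$ and the Gaussian-width bound, with no stochastic assumption.
3. **The limits of this phenomenon.** Already for two sets, it requires randomization, costs a factor $\log^2K$ at $q=2$, and fails by a polynomial factor for every $q>2$ (Section 6).

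**Related work.** Estimates with non-stochastic errors appear in best-arm identification [Jamieson and Talwalkar, 2016, Brandt et al., 2022] and in its multi-fidelity version [Poiani et al., 2022]. There the answer is a single arm. Set selection under explorable uncertainty [Erlebach et al., 2016, Megow and Schlöter, 2022] does involve sums, but asks the intervals to certify the answer. Our learner may stop long before they do.

We borrow several tools. Refining to a random depth is the idea of multilevel Monte Carlo [Heinrich, 2001, Giles, 2008, Rhee and Glynn, 2015]. For estimating one number, that literature has the same three regimes and the squared logarithm, as well as lower bounds [Creutzig et al., 2009]. Camilleri et al. [2021] applied the estimator of Catoni [2012] to importance-weighted samples. Katz-Samuels et al. [2021] used a different estimator on each link of a chaining. Exploration followed by verification appears in Karnin [2016] and Chen et al. [2017], and interleaved attempts in Chen and Li [2015].

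## 2 Problem Formulation

Arm $i\in\{1,\dots,K\}$ has an unknown value $\mu_i\in\mathbb R$. The class $\mathcal C$ contains at least two sets, and $\mu_U=\sum_{i\in U}\mu_i$. In all cost bounds, the best set $U^*$ is assumed unique. We write $\oplus$ for the symmetric difference and put
$$\Delta_U=\mu_{U^*}-\mu_U,\qquad \Delta_{\min}=\min_{U\ne U^*}\Delta_U,\qquad k^*=\max\{1,\log_2(4K/\Delta_{\min})\}.$$

For each level $\ell\ge0$, arm $i$ has an estimate $x_{i,\ell}$ with
$$|x_{i,\ell}-\mu_i|\le 2^{-\ell}.\tag{1}$$
Level $0$ is free. For $\ell\ge1$ we call $j=(i,\ell)$ an *item* and set $b_j=2^{-\ell}$. Once the learner has $x_{i,\ell-1}$, it can buy $x_{i,\ell}$ at a known price $c_j\ge1$. The prices are otherwise arbitrary. They have *rate $q$* if $c_{i,\ell}=2^{q\ell}$. Rate $2$ corresponds to an error of order $1/\sqrt t$ after $t$ pulls.

The environment fixes $\mu$ in advance. It may choose each answer, subject to (1), knowing the whole past, including the learner's earlier coin tosses. It is *oblivious* if the answers are also fixed in advance.

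A learner is *$\delta$-correct* if, in every environment, it returns a suboptimal set with probability at most $\delta$, and it stops almost surely when the optimum is unique. Throughout, $0<\delta\le1/100$. We write $C$ for universal constants and $C_q$ for constants depending only on $q$.

Statistical estimators often satisfy all the inequalities (1) only with probability $1-\delta'$. Replacing each invalid answer by $\mu_i$ gives a legal environment. Our algorithms then err with probability at most $\delta+\delta'$, and our bounds apply to the cost incurred on the event that (1) holds.

## 3 Definition of Learning Complexity

We first consider the comparison of two sets. The learner will refine each arm to a random depth.

**Definition 1.** A *design* is a family $p=(p_{i,\ell})_{\ell\ge1}$ in $[0,1]$ that is nonincreasing in $\ell$ and has finitely many nonzero entries. Its cost is $c(p)=\sum_jc_jp_j$.

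A *pass* with design $p$ treats the arms in order. On arm $i$ it moves from level $\ell-1$ to level $\ell$ with probability $p_{i,\ell}/p_{i,\ell-1}$, where $p_{i,0}=1$, and it stops at the first failure. Each coin is tossed after the previous answer is known. Items bought earlier are read for free, so the expected cost is at most $c(p)$.

An item that is not read with certainty can be ignored, which gives a bias of order $b_j$. It can instead be importance weighted, which gives a variance of order $b_j^2/p_j$. The next definition takes the better option.

**Definition 2.** For a tolerance $\varepsilon>0$ and a parameter $L>0$, the *load* of item $j$ is
$$f_j(p_j)=\mathbb 1\{p_j<1\}\,\min\Big\{\frac{b_j}{\varepsilon},\ \frac{L\,b_j^2}{p_j\,\varepsilon^2}\Big\},$$
where the second term is infinite if $p_j=0$. The load of a set of arms $D$ is $F_L(p,D,\varepsilon)=\sum_{i\in D}\sum_{\ell\ge1}f_{i,\ell}(p_{i,\ell})$.

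**Lemma 1.** *If $F_L(p,U\oplus V,\varepsilon)\le1$, then a pass with design $p$ gives an estimate of $\mu_V-\mu_U$ whose error is at most $11\varepsilon$ with probability at least $1-2e^{-L}$.*

**Definition 3.** The *complexity* of $\mu$ at scale $\kappa>0$ is
$$\Psi_L(\kappa)=\inf\big\{c(p):\ F_L(p,U\oplus U^*,\kappa\Delta_U)\le1\ \text{ for all }U\ne U^*\big\}.$$

It is finite, since reading enough levels with certainty is feasible. We will use it with
$$L=\log(2|\mathcal C|/\delta),\tag{2}$$
which reflects a union bound over $\mathcal C$. Our second measure avoids that union bound. Let $\sigma_1,\dots,\sigma_K$ be independent uniform signs.

**Definition 4.** For prices of rate $q$, the *random-sign complexity* is
$$R_\delta=\inf\Big\{\sum_ir_i^{-q}:\ r\in(0,1]^K,\ \ \mathbb P\big(U^*\text{ is the unique optimum for }(\mu_i+\sigma_ir_i)_i\big)\ge1-\delta\Big\}.$$

## 4 Learning Algorithms

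### 4.1 A Common Scheme

Let $\mathcal A_1$ consist of the sets $U$ with $\sum_{i\in V}x_{i,0}-\sum_{i\in U}x_{i,0}\le K$ for all $V\in\mathcal C$. It contains every optimal set. If it is a singleton, we return its element. Otherwise we run attempts $m=1,2,\dots$ of the form shown in Figure 1, with $\varepsilon_k=K2^{-k-1}$.

> **for** phases $k=1,2,\dots$, **while** $|\mathcal A_k|>1$:
>
> - Make a pass. For all $U,V\in\mathcal A_k$, estimate $\mu_V-\mu_U$ with tolerance $\varepsilon_k$.
> - Remove each $U$ for which one of these estimates exceeds $3\varepsilon_k$, and record $g_U=\varepsilon_k$. Call the remaining class $\mathcal A_{k+1}$.
>
> If no set remains, give up. Otherwise let $\widehat U$ be the remaining set.
>
> Make a final pass. For all $U\in\mathcal A_1\setminus\{\widehat U\}$, estimate $\mu_{\widehat U}-\mu_U$ with tolerance $g_U$.
>
> Return $\widehat U$ if every estimate exceeds its tolerance. Otherwise give up.

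*Figure 1: One attempt.*

A pass is *accurate* if all its estimates are within their tolerances. Before a pass is made, it is assigned a *charge* that bounds its conditional expected cost. The *index* of attempt $m$ is $2^m(1+t_m)$, where $t_m$ is its total charge, including that of its next pass. The algorithm always makes the next pass of an unfinished attempt with smallest index. It stops when some attempt returns a set.

**Lemma 2.** *Suppose that the following hold for every $m$.*

1. *Given the past, phase $k$ of attempt $m$ is inaccurate with probability at most $e^{-m}/(2k^2)$, and its final pass with probability at most $\delta e^{-m}$.*
2. *An attempt with infinitely many phases has infinite total charge.*
3. *If $U^*$ is unique, then $t_m\le mN$ as long as all passes of attempt $m$ have been accurate.*

*Then the algorithm is $\delta$-correct and its expected cost is at most $C(1+N)$.*

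### 4.2 Arbitrary Prices

In our first algorithm, each attempt keeps one design and raises it whenever a pair of surviving sets has too large a load. Spending on each item in proportion to its load keeps the design within a constant factor of the best one for rescaled gaps. The phases use a rescaled version of this design, and the final pass uses the design itself. Appendix D gives the details.

**Theorem 1.** *For all $\mathcal C$ and all prices $c_j\ge1$, there is a $\delta$-correct learner whose expected cost, in every environment with a unique optimum, is at most*
$$C+C\Big(1+\frac{k^*\log(2k^*|\mathcal C|)}{L}\Big)\,\Psi_L(2^{-11}),$$
*with $L$ as in (2).*

### 4.3 Prices of Rate at Most Two

Our second algorithm splits each comparison into two parts. One is small in $\ell_1$ and is controlled by the intervals, as in Gabillon et al. [2016]. The other is controlled by chaining. The Bernoulli theorem of Bednorz and Latała [2014] shows that these two mechanisms account for everything that random signs achieve. Appendix E gives the details.

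**Theorem 2.** *Let the prices have rate $q\in(0,2]$. Put $\Lambda=\log^2(2K)$ if $q=2$, and $\Lambda=1$ if $q<2$. For every $\mathcal C$, there is a $\delta$-correct learner whose expected cost, in every environment with a unique optimum, is at most*
$$C_q\,\Lambda\,\big(R_\delta+k^*\log(2k^*)\,R_{1/100}\big).$$

## 5 Lower Bound

Let $\mathcal N(\mu)$ be the set of value vectors with the same optimal set as $\mu$ and with gaps in $[\Delta_U/2,\,2\Delta_U]$ for all $U$.

**Theorem 3.** *Fix $\mathcal C$, prices $c_j\ge1$, and $\mu$ with a unique optimum. For every $\delta$-correct learner, there is an oblivious environment with values in $\mathcal N(\mu)$ in which the expected cost is at least*
$$\frac{\log(1/\delta)}{C\,L}\ \Psi_L(2^7),$$
*with $L$ as in (2).*

The proof hides a random sign in each item that the learner rarely buys. The signs must be small enough to preserve every gap, yet large enough that biasing them would change the optimum. We choose their amplitudes by maximizing a price-weighted sum of logarithms.

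Let $\mathrm{OPT}_\delta(\mu)$ be the infimum, over $\delta$-correct learners, of the worst expected cost over environments with values in $\mathcal N(\mu)$. Applying Theorem 1 throughout $\mathcal N(\mu)$ gives the following.

**Corollary 1.** *If $\log(1/\delta)\ge k^*\log(2k^*|\mathcal C|)$, then*
$$\Psi_L(2^7)/C\ \le\ \mathrm{OPT}_\delta(\mu)\ \le\ C\big(1+\Psi_L(2^{-12})\big).$$
*The upper bound is attained by a learner that does not know $\mu$.*

For prices of rate $q$, shifting a design by one level shows that $\Psi_L(\kappa/2)\le2^q(\Psi_L(\kappa)+K)$. The two sides then differ by a factor $C_q$ and an additive $C_qK$.

## 6 Comparison with Previous Complexity Measures

Gabillon et al. [2016] set $H_{U,V}=|U\oplus V|^2/(\mu_V-\mu_U)^2$. They define the complement $\mathsf C_U$ as a set that minimizes $H_{U,V}$ among the sets $V$ better than $U$. Their complexity is $H=\sum_iH_i$, where $H_i=\max\{H_{U,\mathsf C_U}:i\in U\oplus\mathsf C_U\}$ and an empty maximum is $0$.

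The quantities $\rho^*$ of Chen et al. [2017] and $\gamma^*$ of Katz-Samuels et al. [2020] are the infima of $\sum_i\tau_i$ subject to, respectively,
$$\max_{U\ne U^*}\sum_{i\in U\oplus U^*}\frac1{\tau_i\Delta_U^2}\le1\qquad\text{and}\qquad \mathbb E\max_{U\ne U^*}\sum_i\frac{\xi_i(\mathbf 1_U-\mathbf 1_{U^*})_i}{\sqrt{\tau_i}\,\Delta_U}\le1,$$
where $\xi$ is a standard Gaussian vector. With Gaussian noise, $\Omega(\rho^*\log(1/\delta))$ samples are necessary, and $\gamma^*+\rho^*\log(1/\delta)+K$ suffice up to logarithmic factors.

**Proposition 1.** *For prices of rate $2$, we have $\Psi_L(\kappa)\le6H/\kappa^2$ and*
$$R_\delta\le K+\min\big\{H,\ C(\gamma^*+\rho^*\log(1/\delta))\big\}.$$

Thus Theorem 2 attains the Gaussian-width bound up to logarithmic factors under (1) alone. For two sets we can compute $\Psi$ at every rate.

**Proposition 2.** *Let $\mathcal C$ consist of two sets that differ in $d$ arms and have gap $\Delta$, and let the prices have rate $q$. Assume $L\ge1$ and $\varepsilon=\kappa\Delta\le1/8$, and put $h=\min\{L,d\}$. Up to factors depending only on $q$,*
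$$\Psi_L(\kappa)\asymp\begin{cases} d\,(dh)^{q/2}/\varepsilon^q,& q<2,\\ d^2h\log^2(2d/h)/\varepsilon^2,& q=2,\\ d^{\,q}\,h/\varepsilon^q,& q>2.\end{cases}$$

At rate $2$, this moves from the stochastic value $d^2L/\Delta^2$, times a squared logarithm, to $H=d^3/\Delta^2$ as $L$ grows to $d$. Take $d=K$ and $\Delta=2^{-10}$. Theorem 3 and Proposition 2 then have three consequences.

- **Randomization is necessary.** A deterministic correct learner is $\delta$-correct for every $\delta$, so it pays $\Omega(K^3)$ at rate $2$. For $\delta=1/100$, Theorem 2 gives $K^2$ up to logarithms.
- **The factor $\log^2K$ is necessary.** Let $q=2$ and $\log(1/\delta)=\sqrt K$. The sum in parentheses in Theorem 2 is $O(K^{5/2})$, while $\mathrm{OPT}_\delta=\Omega(K^{5/2}\log^2K)$.
- **Rate $2$ is the threshold.** Let $q>2$ and $\delta=1/100$. Hoeffding's inequality gives $R_\delta=O(K^{1+q/2})$, while $\mathrm{OPT}_\delta=\Omega(K^q)$.

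## 7 Discussion

Per-arm intervals carry enough information to recover the cancellation behind the stochastic bounds, provided the learner supplies the randomness and may err with small probability.

Several questions remain. For moderate $\delta$ and large classes, Theorems 1 and 3 can differ by a factor of order $k^*\log(2k^*|\mathcal C|)$, and we have not shown that $R_\delta$ is a lower bound. Our algorithms need the error bounds and prices in advance. They also enumerate $\mathcal C$, and we make no claim about their running time.

## A Useful Properties of the Load

For $\lambda>0$, define the design $p^\lambda$ by $p^\lambda_j=1$ if $p_j=1$, and $p_j^\lambda=\min\{1,\lambda p_j\}$ otherwise.

**Proposition 3.** *The load is nonincreasing in $p$. Moreover:*

1. *$F_L(p,U\oplus V,\varepsilon)\le F_L(p,U\oplus W,\varepsilon)+F_L(p,W\oplus V,\varepsilon)$.*
2. *$F_L(p,D,a\varepsilon)\le F_L(p,D,\varepsilon)/a$ for $a\ge1$.*
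3. *$F_{\lambda L}(p^\lambda,D,\varepsilon)\le F_L(p,D,\varepsilon)$ for $\lambda>0$, and $\Psi_{\lambda L}(\kappa)\le\lambda\Psi_L(\kappa)$ for $\lambda\ge1$.*

*Proof.* Part 1 follows from $U\oplus V\subseteq(U\oplus W)\cup(W\oplus V)$. The other statements about $F$ hold item by item. The statement about $\Psi$ uses $c(p^\lambda)\le\lambda c(p)$ for $\lambda\ge1$. □

## B Proof of Lemma 1

Condition on the environment's random seed and consider one pass. Let $\mathcal F_{i-1}$ be the history before arm $i$ is treated. Only one sequence of coin outcomes leads to level $\ell$ of this arm. Hence the answer $x_{i,\ell}$ that would be received there is $\mathcal F_{i-1}$-measurable, even for an adaptive environment.

In the formulas below, put $x_{i,\ell}=\mu_i$ when $p_{i,\ell}=0$. The increments $z_{i,\ell}=x_{i,\ell}-x_{i,\ell-1}$ then satisfy
$$|z_{i,\ell}|\le3\cdot2^{-\ell},\qquad \mu_i=x_{i,0}+\sum_{\ell\ge1}z_{i,\ell}.$$

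Let $\nu_i$ be the depth reached. Fix sets $E_i$ of levels with $p_{i,\ell}>0$, and define
$$Y_i=\sum_{\ell\in E_i,\ \ell\le\nu_i}\frac{z_{i,\ell}}{p_{i,\ell}},\qquad Z_i=\sum_{\ell\in E_i}z_{i,\ell},\qquad s_i^2=27\sum_{\ell\in E_i}\frac{4^{-\ell}}{p_{i,\ell}}.$$
The learner observes $Y_i$. Let $\psi(y)=\mathrm{sign}(y)\log(1+|y|+y^2/2)$ be Catoni's function.

**Proposition 4.** *For fixed $v\in\mathbb R^K$ and $\eta,u>0$, with probability at least $1-2e^{-u}$,*
$$\Big|\frac1\eta\sum_i\psi(\eta v_iY_i)-\sum_iv_iZ_i\Big|\le\frac\eta2\sum_iv_i^2s_i^2+\frac u\eta.$$

*Proof.* Since $\mathbb P(\nu_i\ge\ell\mid\mathcal F_{i-1})=p_{i,\ell}$, we have $\mathbb E[Y_i\mid\mathcal F_{i-1}]=Z_i$ and
$$\mathbb E[Y_i^2\mid\mathcal F_{i-1}]=\sum_{\ell,\ell'\in E_i}\frac{z_{i,\ell}\,z_{i,\ell'}}{p_{i,\min(\ell,\ell')}}\le\sum_{\ell\in E_i}\frac{|z_{i,\ell}|}{p_{i,\ell}}\Big(|z_{i,\ell}|+2\sum_{\ell'>\ell}|z_{i,\ell'}|\Big)\le s_i^2.$$
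Also $e^{\pm\psi(y)}\le1\pm y+y^2/2$. Therefore
$$\mathbb E\big[e^{\pm\psi(\eta v_iY_i)}\mid\mathcal F_{i-1}\big]\le\exp\big(\pm\eta v_iZ_i+\eta^2v_i^2s_i^2/2\big).$$
For each sign, dividing $e^{\pm\psi(\eta v_iY_i)}$ by the right-hand side and multiplying over $i$ gives a supermartingale. Markov's inequality concludes the proof. □

*Proof of Lemma 1.* Let $v=\mathbf 1_V-\mathbf 1_U$. For $i\in U\oplus V$, let $\ell_i\ge0$ be the last level with $p_{i,\ell}=1$. Let $E_i$ contain the levels $\ell>\ell_i$ with $p_{i,\ell}\ge L2^{-\ell}/\varepsilon$. On these levels the load equals the second term of the minimum, so $\sum_iv_i^2s_i^2\le27\varepsilon^2/L$. On the other levels $\ell>\ell_i$ it equals the first term, so their increments have total absolute value at most $3\varepsilon$.

Take the estimate $\sum_iv_ix_{i,\ell_i}+\eta^{-1}\sum_i\psi(\eta v_iY_i)$ with $\eta=L/(4\varepsilon)$. By Proposition 4 with $u=L$, its error is at most $3\varepsilon+27\varepsilon/8+4\varepsilon\le11\varepsilon$ with the stated probability. □

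## C Proof of Lemma 2

We first describe an attempt whose passes are accurate.

**Proposition 5.** *Let $U^*$ be unique. As long as the passes of an attempt are accurate:*

1. *$U^*\in\mathcal A_k$, and $\Delta_U\le8\varepsilon_k$ for all $U\in\mathcal A_k$;*
2. *every removed set satisfies $2g_U<\Delta_U\le8g_U$;*
3. *there are at most $k^*$ phases, and the final pass, if made, returns $U^*$.*

*Proof.* By (1), the sets in $\mathcal A_1$ have $\Delta_U\le2K=8\varepsilon_1$. A set removed in phase $k$ is worse than another set by more than $2\varepsilon_k$, so it is not $U^*$. A surviving set was compared with $U^*$, so its gap is at most $4\varepsilon_k=8\varepsilon_{k+1}$. This proves parts 1 and 2.

Phase $k$ takes place only if $\Delta_{\min}\le8\varepsilon_k$, which gives $k\le k^*$. Each final estimate is at least $\Delta_U-g_U>g_U$. □

*Proof of Lemma 2.* A set returned after an accurate final pass beats all other sets of $\mathcal A_1$, so it is optimal. The error probability is thus at most $\sum_{m\ge1}\delta e^{-m}\le\delta$.

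Now let $U^*$ be unique. Let $m^*$ be the first attempt that makes no inaccurate pass during the run. By assumption 1, $\mathbb P(m^*>m)\le2e^{-m}$. Attempt $m^*$ never gives up, and its index never exceeds $2^{m^*}(1+m^*N)$. Every pass that is made therefore has at most this index.

It follows that the passes made by attempt $m$ have total charge at most $2^{m^*-m}(1+m^*N)$, and that only finitely many attempts make a pass. By assumption 2, the algorithm stops almost surely. Its expected cost is at most its expected total charge, which is at most
$$\mathbb E\big[2^{m^*}(1+m^*N)\big]\le\sum_{m\ge1}2^m(1+mN)\cdot2e^{-(m-1)}\le C(1+N).\qquad\square$$

## D Arbitrary Prices: Proof of Theorem 1

### D.1 Raising the Design

The next lemma uses a charging argument in the spirit of the local-ratio method [Bar-Yehuda and Even, 1985].

**Lemma 3.** *Fix $L$, and let requests $(D,\varepsilon)$ arrive one at a time. There is a deterministic rule that starts from $p=0$, only increases $p$, and ensures $F_L(p,D,\varepsilon)\le1$ after each request. At all times, $c(p)\le2c(p^*)$ for every design $p^*$ whose load is at most $1/8$ on all requests so far.*

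*Proof.* To *spend* an amount on item $(i,\ell)$ means to replace $p_{i,\ell'}$ by $\max\{p_{i,\ell'},u\}$ for all $\ell'\le\ell$. Here $u\ge p_{i,\ell}$ is chosen so that $c(p)$ grows by that amount. This preserves monotonicity in the level.

Given a request, let $J$ be the finite set of items with arm in $D$ and $b_j>\varepsilon/(4K)$. The other items have total load at most $1/2$. While $\sum_{j\in J}f_j(p_j)>1/2$, perform the following round.

- Record $\varphi_j=f_j(p_j)$ for $j\in J$.
- Give each item with $\varphi_j>0$ the target $u_j=\min\{u\le1:f_j(u)\le\varphi_j/2\}$. It exceeds $p_j$.
- Spend $s\varphi_j$ on each of these items in a fixed order, where $s$ is the smallest number for which some item ends the round at its target.

The outcome of the spending is continuous in $s$, if values above $1$ are allowed for the purpose of this definition. So $s$ exists and no item exceeds its target. In particular, $p$ remains a design. Each round at least halves the load of some item, and the positive values of each $f_j$ are bounded away from zero. Hence there are finitely many rounds.

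Consider one round. If $p^*_j<u_j$, then $\varphi_j<2f_j(p_j^*)$. Such items have $\sum\varphi_j\le1/4$, so they receive at most half of the spending. Spending on any other item $j=(i,\ell)$ raises entries $p_{i,\ell'}$ with $\ell'\le\ell$ to at most $u_j\le p^*_{i,\ell}\le p^*_{i,\ell'}$. It therefore increases $c(\min\{p,p^*\})$ by the full amount spent. Summing over rounds gives $c(p)\le2c(\min\{p,p^*\})\le2c(p^*)$. □

### D.2 Proof of Theorem 1

Attempt $m$ maintains its own design $p$ by Lemma 3, with parameter $L_m=L+m$. In phase $k$ it submits the requests $(U\oplus V,\varepsilon_k/11)$ for all $U,V\in\mathcal A_k$. It then makes a pass with design $p^{\lambda_k}$, where
$$\lambda_k=\frac{m+2\log(2k|\mathcal C|)}{L_m}.$$
The final pass uses $p$ itself. All estimates are those of Lemma 1.

Items with $p_j=1$ are bought with certainty and never paid for again. We may therefore charge phase $k$ with $\lambda_kc(p)$ plus the prices of the items that have just reached $p_j=1$. The final pass is charged $c(p)$. We now check the assumptions of Lemma 2.

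**Step 1.** By Proposition 3(3) and Lemma 1, phase $k$ is inaccurate with probability at most $2|\mathcal C|^2e^{-\lambda_kL_m}=e^{-m}/(2k^2)$. The request $(\widehat U\oplus U,g_U/11)$ was submitted in the phase that removed $U$, and $p$ has only grown since. So the final pass is inaccurate with probability at most $2|\mathcal C|e^{-L_m}=\delta e^{-m}$.

**Step 2.** A load of at most $1$ forces $p_j=1$ whenever the arm of $j$ is in $D$ and $b_j>\varepsilon$. As $\varepsilon_k\to0$ and $c_j\ge1$, infinitely many phases give an infinite charge.

**Step 3.** Suppose the attempt has been accurate, and let $p^*$ be feasible for $\Psi_{L_m}(2^{-11})$. For $U\in\mathcal A_k$, Proposition 5 gives
$$\varepsilon_k/11\ge\Delta_U/88\ge16\cdot2^{-11}\Delta_U.$$
By Proposition 3(1,2), the load of $p^*$ on each request is at most $1/16+1/16$. Hence
$$t_m\overset{(a)}\le2\Psi_{L_m}(2^{-11})\Big(2+\sum_{k\le k^*}\lambda_k\Big)\overset{(b)}\le\frac{2\Psi_L(2^{-11})}{L}\Big(2L_m+k^*\big(m+2\log(2k^*|\mathcal C|)\big)\Big),$$
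where **(a)** uses Lemma 3 and **(b)** uses Proposition 3(3). This is at most $mN$ for $N=C\big(1+k^*\log(2k^*|\mathcal C|)/L\big)\Psi_L(2^{-11})$. Lemma 2 completes the proof. □

## E Rate at Most Two: Proof of Theorem 2

In this appendix $L\ge2$ is a free parameter. For a finite $T\subset\mathbb R^K$ and $r\in(0,1]^K$, let
$$W_L(r,T)=\Big(\mathbb E\max_{t\in T}\Big|\sum_i\sigma_ir_it_i\Big|^L\Big)^{1/L}.$$
We use three published facts.

**(F1)** Let $S\subset\mathbb R^K$ be finite, with $\mathbb E\max_{s\in S}\langle\sigma,s\rangle\le W$. Then each $s\in S$ splits as $s'+s''$ with $\|s'\|_1\le CW$, in such a way that $S''=\{s'':s\in S\}$ has Gaussian width at most $CW$ [Bednorz and Latała, 2014, Theorem 1.1]. By the majorizing measure theorem [Talagrand, 2014], there are maps $\pi_n:S''\to S''$, $n\ge0$, with at most $2^{2^n}$ values and equal to the identity for large $n$, such that
$$\sum_{n\ge1}2^{n/2}\|\pi_n(s'')-\pi_{n-1}(s'')\|_2\le CW\quad\text{for all }s''\in S''.$$

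**(F2)** Every $s\in\mathbb R^K$ splits as $s^{(1)}+s^{(2)}$ with $\|s^{(1)}\|_1+\sqrt L\,\|s^{(2)}\|_2\le C(\mathbb E|\langle\sigma,s\rangle|^L)^{1/L}$ [Montgomery-Smith, 1990, Hitczenko, 1993].

**(F3)** For $L'\ge L$, we have $W_{L'}(r,T)\le\sqrt{(L'-1)/(L-1)}\;W_L(r,T)$ [Borell, 1979].

### E.1 The Estimator

**Lemma 4.** *For all $r$, $T$ and $L\ge2$, there is a pass of expected cost at most $C_q\Lambda\sum_ir_i^{-q}$ with the following property. With probability at least $1-e^{-L}$, it estimates $\langle t,\mu\rangle$ within $C_qW_L(r,T)$ for all $t\in T$.*

*Proof.* **Step 1: the design.** Let $\ell_i=\lceil\log_2(1/r_i)\rceil$ and $M=\lceil\log_2(2K)\rceil$. Put $p_{i,\ell}=1$ for $\ell\le\ell_i$, and $p_{i,\ell}=0$ for $\ell>\ell_i+M$. For $1\le h\le M$, put
$$p_{i,\ell_i+h}=\begin{cases}\min\{1,M4^{-h}\},&q=2,\\ 2^{-h(1+q/2)},&q<2.\end{cases}$$
Summing $2^{q\ell}p_{i,\ell}$ gives the cost bound. With $E_i=\{\ell_i+1,\dots,\ell_i+M\}$ in Appendix B, we have $s_i^2\le C_qr_i^2$. The normalized errors $\zeta_i=(\mu_i-x_{i,\ell_i})/r_i$ satisfy
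$$|\zeta_i|\le1,\qquad|\zeta_i-Z_i/r_i|\le1/K.\tag{3}$$
It suffices to estimate $\langle s,\zeta\rangle$ for every $s$ in $S=\{(r_it_i)_i:t\in T\}$.

**Step 2: the decomposition.** Write $W=W_L(r,T)$, and let $n_0$ be the least integer with $2^{n_0}\ge L$. Apply (F1) to $S$. Each value of $\pi_{n_0}$ equals $y-y'$ for some $y\in S$. Fix one such $y$ for each value and split it by (F2). Every $s\in S$ can then be written as
$$s=(s'-y'+y^{(1)})+\sum_{n\ge n_0}v_n(s),$$
where $v_{n_0}(s)=y^{(2)}$, and $v_n(s)=\pi_n(s'')-\pi_{n-1}(s'')$ for $n>n_0$. The first term has $\ell_1$ norm at most $CW$. The map $v_n$ takes at most $2^{2^{n+1}}$ values, and $\sum_n2^{n/2}\|v_n(s)\|_2\le CW$.

**Step 3: the estimates.** Let $v\ne0$ be a value of $v_n$. Apply Proposition 4 to the vector $(v_i/r_i)_i$, with $\eta=2^{n/2}/\|v\|_2$ and $u=5\cdot2^n$. By (3), this estimates $\langle v,\zeta\rangle$ within $C_q2^{n/2}\|v\|_2$. The total failure probability is at most
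$$\sum_{n\ge n_0}2\cdot2^{2^{n+1}}e^{-5\cdot2^n}\le e^{-L}.$$
Estimate $\langle s,\zeta\rangle$ by the sum of the estimates for the vectors $v_n(s)$. The ignored first term contributes at most $CW$ by (3). The total error is at most $C_qW$. □

### E.2 Proof of Theorem 2

Let $T^*=\{(\mathbf 1_U-\mathbf 1_{U^*})/\Delta_U:U\ne U^*\}$. We first turn the probability bound in Definition 4 into a moment bound.

**Proposition 6.** *If $r$ is feasible for $R_{\delta'}$ with $\delta'\le1/100$, then $W_L(r,T^*)\le C\sqrt{1+L/\log(1/\delta')}$.*

*Proof.* Let $X=\max_{t\in T^*}|\sum_i\sigma_ir_it_i|$. By symmetry, $\mathbb P(X\ge1)\le2\delta'$. Put $L_0=\frac12\log(1/\delta')\ge2$. By (F3), $W_{2L_0}\le\sqrt3\,W_{L_0}$. The Paley–Zygmund inequality applied to $X^{L_0}$ gives
$$\mathbb P(X\ge W_{L_0}/2)\ge(1-2^{-L_0})^2\,3^{-L_0}\ge\tfrac9{16}(\delta')^{0.55}>2\delta'.$$
Hence $W_{L_0}\le2$. The claim follows from monotonicity of moments if $L\le L_0$, and from (F3) otherwise. □

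*Proof of Theorem 2.* Attempt $m$ applies Lemma 4 with the following inputs.

- In phase $k$: $T=\{(\mathbf 1_V-\mathbf 1_U)/\varepsilon_k:U,V\in\mathcal A_k\}$ and $L=m+2\log(2k)$.
- In the final pass: $T=\{(\mathbf 1_{\widehat U}-\mathbf 1_U)/g_U:U\in\mathcal A_1\setminus\{\widehat U\}\}$ and $L=m+\log(1/\delta)$.

Each time, it chooses $r$ to minimize $\sum_ir_i^{-q}$ subject to the error bound of Lemma 4 being at most $1$. The charge is the cost bound of that lemma. Assumption 1 of Lemma 2 holds by the choice of $L$. Assumption 2 holds because $r_i\le1$, so the charges are bounded below.

If the attempt has been accurate, Proposition 5 gives $W_L(r,T)\le16W_L(r,T^*)$ for every $r$, in both kinds of pass. Take a vector that is feasible for $R_{\delta'}$ and divide it by $C_q\sqrt{1+L/\log(1/\delta')}$. By Proposition 6, the result meets the constraint. Since $q\le2$, the charge is at most
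$$C_q\Lambda\big(1+L/\log(1/\delta')\big)R_{\delta'}.$$
Use $\delta'=1/100$ for the at most $k^*$ phases and $\delta'=\delta$ for the final pass. Assumption 3 then holds with $N=C_q\Lambda(R_\delta+k^*\log(2k^*)R_{1/100})$. As $R_\delta\ge1$, Lemma 2 gives the theorem. □

## F Lower Bound: Proof of Theorem 3

Here $L$ is given by (2), so $L\ge\log400$. Choose $\ell_{\max}\ge1$ with $K2^{-\ell_{\max}}\le\Delta_{\min}$, and let $J$ be the set of items of level at most $\ell_{\max}$.

For $w\in[-1,1]^J$, extended by zero, define an oblivious environment by
$$\mu_i^w=\mu_i+\sum_{\ell\ge1}2^{-\ell}w_{i,\ell},\qquad x_{i,\ell}=\mu_i+\sum_{1\le\ell'\le\ell}2^{-\ell'}w_{i,\ell'}.$$
It satisfies (1), and a run depends only on the entries $w_j$ of the items bought.

For $U\ne U^*$, let $J_U$ be the items of $J$ whose arm is in $U\oplus U^*$. Put $e_j^U=1$ if that arm is in $U$, and $e_j^U=-1$ otherwise. Then
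$$\mu^w_{U^*}-\mu^w_U=\Delta_U-X_U,\qquad X_U=\sum_{j\in J_U}e_j^Ub_jw_j.$$
Call $w$ *tame* if $|X_U|\le\Delta_U/2$ for all $U$. In that case $\mu^w\in\mathcal N(\mu)$. Let $N_0$ be the supremum of the learner's expected cost over tame $w$. We may assume it is finite. For a set $B$ of items, write $c(B)=\sum_{j\in B}c_j$.

**Step 1: amplification.** Run $n_0=\lceil800L/\log(1/\delta)\rceil$ independent copies of the learner, and return a set if more than half of them do. Abort without an answer before the cost would exceed $N=16n_0N_0$.

For every $w$, the new learner returns a suboptimal set with probability at most $2^{n_0}\delta^{n_0/2}\le\delta^{n_0/4}\le e^{-200L}$. For tame $w$, it returns $U^*$ with probability at least $7/8$, by Markov's inequality. We work with this learner from now on. It suffices to show that $\Psi_L(2^7)\le CN$.

**Step 2: large items.** Let $I\subseteq J$ contain the items bought with probability at most $1/4$ when $w=0$. Then $c(J\setminus I)\le4N$. Put $n=\lceil256L\rceil$. We claim that
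$$\sum_{j\in B}b_j\le2\Delta_U\quad\text{for all }B\subseteq I\cap J_U\text{ with }|B|\le n.\tag{4}$$

Suppose not, and run the learner on $w=0$. By Markov's inequality, with probability at least $1/2$ the unbought items of $B$ have $\sum b_j>\Delta_U$. With probability at least $1/4$, this happens and $U^*$ is returned. So for some fixed $B'\subseteq B$ with $\sum_{B'}b_j>\Delta_U$, the learner returns $U^*$ without buying any item of $B'$ with probability at least $2^{-n-2}>e^{-200L}$. The same runs occur when $w_j=e_j^U$ on $B'$ and $w_j=0$ elsewhere. There $U$ beats $U^*$, which contradicts Step 1.

Let $S_U=\{j\in I\cap J_U:b_j\le2\Delta_U/n\}$. By (4), fewer than $n$ items of $I\cap J_U$ lie outside $S_U$, and hence
$$\sum_{j\in(I\cap J_U)\setminus S_U}b_j\le2\Delta_U.\tag{5}$$

**Step 3: the prior.** Call $a\in(0,1/8]^I$ *admissible* if it is nondecreasing in the level on each arm and
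$$\sum_{j\in S_U}a_j^2b_j^2\le\frac{\Delta_U^2}{32L}\quad\text{for all }U\ne U^*.\tag{6}$$
Small constant vectors are admissible. By compactness, some admissible $a$ maximizes $\sum_{j\in I}c_j\log a_j$. Fix it.

Let $w_j=a_j\sigma_j$ on $I$, with independent uniform signs, and let $w_j=0$ elsewhere. By (5), the items outside $S_U$ contribute at most $\Delta_U/4$ to $|X_U|$. By (6) and Hoeffding's inequality, those in $S_U$ contribute more than $\Delta_U/4$ with probability at most $2e^{-L}$. So $w$ is tame with probability at least $1-\delta$, and $U^*$ is returned with probability at least $3/4$.

Let $p_j$ be the probability of buying $j$ under this prior. It is nonincreasing in the level, and $\sum_jc_jp_j\le N$.

**Step 4: change of measure.** We claim that, for every $U\ne U^*$ and $\theta\in[0,1/2]^{I\cap J_U}$,
$$\sum_j\theta_ja_jb_j\ge2\Delta_U\quad\Longrightarrow\quad\sum_jp_j\theta_j^2\ge2L.\tag{7}$$

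Bias the signs independently so that $\mathbb E[e_j^U\sigma_j]=\theta_j$. By (5), the part of $X_U$ coming from $S_U$ has mean at least $7\Delta_U/4$, and the rest is at least $-\Delta_U/4$. Thus $X_U\le\Delta_U$ requires the first part to fall $\Delta_U/2$ below its mean. By (6) and Hoeffding's inequality, this has probability at most $e^{-4L}$. Under the biased prior, $U^*$ is therefore returned with probability at most $2e^{-4L}$.

Let $\mathrm{KL}$ be the relative entropy of the law of the run under the original prior with respect to its law under the biased one. As in Kaufmann et al. [2016],
$$\sum_jp_j\theta_j^2\ \ge\ -\frac12\sum_jp_j\log(1-\theta_j^2)\overset{(a)}=\mathrm{KL}\overset{(b)}\ge\frac34\log\frac{e^{4L}}2-\log2\ \ge\ 2L.$$
Here **(a)** is the chain rule, since a purchase reveals at most one new independent sign. Step **(b)** is data processing for the event that $U^*$ is returned. This proves (7).

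**Step 5: the items with small amplitude are cheap.** Let
$$I'=\{j\in I:p_j\le2^{-10}\},\qquad I''=\{j\in I':a_j>1/16\}.$$
On each arm, the sets $I\supseteq I'\supseteq I''$ are final segments of $\{1,\dots,\ell_{\max}\}$. Also $c(I\setminus I')\le2^{10}N$.

We first show that $V_U=\sum_{j\in S_U\cap I'}a_j^2b_j^2$ is at most $\Delta_U^2/(256L)$. Otherwise, take $\theta_j=2\Delta_Ua_jb_j/V_U$ on $S_U\cap I'$ and zero elsewhere. Then
$$\theta_j\le\frac{128L}n\le\frac12,\qquad\sum_j\theta_ja_jb_j=2\Delta_U,\qquad\sum_jp_j\theta_j^2\le2^{-10}\,\frac{4\Delta_U^2}{V_U}<L,$$
which contradicts (7).

Now set $a'_j=a_j/\sqrt2$ on $I\setminus I'$, and $a_j'=\min\{2a_j,1/8\}$ on $I'$. This vector is nondecreasing in the level. It satisfies (6), because its sum is at most $\Delta_U^2/(64L)+4V_U$. So it is admissible, and the optimality of $a$ gives
$$0\ge\sum_{j\in I}c_j\log\frac{a_j'}{a_j}\ge c(I'\setminus I'')\log2-\frac12\,c(I\setminus I')\log2.$$
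Consequently $c(J\setminus I'')\le(4+2^{10}+2^9)N$.

**Step 6: a feasible design.** Define $p^\circ_j=1$ on $J\setminus I''$, $p_j^\circ=p_j$ on $I''$, and $p_j^\circ=0$ outside $J$. This is a design, and $c(p^\circ)\le CN$.

Fix $U\ne U^*$ and let $\varepsilon=2^7\Delta_U$. The levels beyond $\ell_{\max}$ have total load at most $K2^{-\ell_{\max}}/\varepsilon\le1/2$. The remaining load is $F=\sum_{j\in I''\cap J_U}f_j(p_j)$.

Suppose that $F>1/2$. Take $\theta_j=\varepsilon f_j(p_j)/(4Fb_j)$ on $I''\cap J_U$ and zero elsewhere. Then
$$\theta_j\overset{(a)}\le\frac1{4F}<\frac12,\qquad\sum_j\theta_ja_jb_j\overset{(b)}\ge\frac{\varepsilon}{64}=2\Delta_U,\qquad\sum_jp_j\theta_j^2\overset{(c)}\le\frac L{16F}<L,$$
where **(a)** uses $f_j\le b_j/\varepsilon$, **(b)** uses $a_j>1/16$, and **(c)** uses $p_jf_j\le Lb_j^2/\varepsilon^2$. This contradicts (7).

Hence $p^\circ$ is feasible, and $\Psi_L(2^7)\le CN\le C'N_0L/\log(1/\delta)$ for a universal $C'$. Some tame $w$ has expected cost at least $N_0/2$, which proves the theorem. □

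## G Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $G_i=H_i^{-1/2}$. Following Gabillon et al. [2016], consider the chain $U_1=U$, $U_{n+1}=\mathsf C_{U_n}$, which ends at $U^*$. Every arm of $U_n\oplus U_{n+1}$ has $G_i\le(\mu_{U_{n+1}}-\mu_{U_n})/|U_n\oplus U_{n+1}|$. These differences cover $U\oplus U^*$, so
$$\sum_{i\in U\oplus U^*}G_i\le\Delta_U.\tag{8}$$

Set $p_{i,\ell}=1$ if $2^{-\ell}>\kappa G_i/2$, and $p_{i,\ell}=0$ otherwise. The unread levels of arm $i$ have $\sum2^{-\ell}\le\kappa G_i$. By (8) this design is feasible, and it costs at most $6H/\kappa^2$. Likewise, for any $\alpha<1$, the radii $r_i=\min\{1,\alpha G_i\}$ preserve the optimum for all signs. Hence $R_\delta\le K+H$.

For the last bound, let $\tau$ and $\tau'$ be feasible for $\rho^*$ and $\gamma^*$, respectively. For a constant $A$, put
$$r_i^{-2}=1+A\tau_i\log(1/\delta)+A\tau_i',\qquad Z=\max_{t\in T^*}\sum_i\sigma_ir_it_i.$$
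The contraction principle and the comparison of signs with Gaussians give $\mathbb EZ\le\sqrt{\pi/(2A)}$. Also $v=\max_{t\in T^*}\sum_ir_i^2t_i^2\le1/(A\log(1/\delta))$. Talagrand's inequality states that $\mathbb P(Z\ge\mathbb EZ+u)\le2e^{-u^2/(Cv)}$ [see Bednorz and Latała, 2014, Theorem 2.5]. For a large universal $A$, it gives $\mathbb P(Z\ge1)\le\delta$, so $r$ is feasible. □

*Proof of Proposition 2.* Let $\underline b$ and $\overline b$ be the smallest powers of two that are at least $4\varepsilon/d$ and $4\varepsilon/\sqrt{dh}$, respectively. Both are at most $1/2$. Index the levels by $t$, where $2^{-\ell}=2^{-t}\,\overline b$. Put
$$M=1+\log_2(\overline b/\underline b),\qquad B=d\,\overline b^{\,-q}.$$
Then $2^M\asymp\sqrt{d/h}$, and the three claimed orders are $B$, $BM^2$ and $B2^{(q-2)M}$.

**Lower bound.** Take a feasible design, and let $F_t$ be the load of level $t$, so that $\sum_tF_t\le1$. For $0\le t<M$, at least $d/2$ items of that level have load at most $2F_t/d<b_j/\varepsilon$. Each of them has
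$$p_j\ge\min\Big\{1,\frac{Ld\,b_j^2}{2F_t\varepsilon^2}\Big\}\ge\min\{1,4^{-t}/F_t\}.$$
So level $t$ costs at least $\frac B2\,2^{qt}\min\{1,4^{-t}/F_t\}$.

Use $t=0$ if $q<2$, and $t=M-1$ if $q>2$. If $q=2$, at least $M/4$ of the levels with $(M-1)/2\le t<M$ have $F_t\le4/M$. Each of them costs at least $BM/8$.

**Upper bound.** Read the levels $t<0$ with certainty, at cost at most $C_qB$. Ignore the levels $t>M+3$, whose load is at most $d\,\underline b/(16\varepsilon)\le1/2$.

If $L>d$, then $M=1$, and we read the remaining levels with certainty. Otherwise, for $0\le t\le M+3$, use the probability $\min\{1,A\omega_t4^{-t}\}$, where
$$\omega_t=2^{(1-q/2)t}\ \ (q<2),\qquad\omega_t=M\ \ (q=2),\qquad\omega_t=2^{(q/2-1)(M-t)}\ \ (q>2).$$
These probabilities are nonincreasing in $t$. Level $t$ has load at most $64/(A\omega_t)$, and $\sum_t1/\omega_t\le C_q$. The design is thus feasible for some $A$ depending only on $q$. These levels cost at most $AB\sum_t2^{(q-2)t}\omega_t$, which has the claimed order in each case. □
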